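\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\begin{document}

\title{Climbing on Several Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum cuts whose classes may come from several hierarchies, the energy being known only through evaluations. An energy is ``totally increasing'' when it is defined on overlapping families of classes, and adding the same classes to both sides never alters a comparison. For such energies, any two hierarchies on $n$ points can be optimized with $O(n^3)$ comparisons. Three hierarchies may need $2^{\Omega(n)}$ evaluations, and $2^{\Omega(\sqrt n)}$ on a square image. On large networks drawn over any connected graph of bounded degree and treewidth $w$, the worst case for three hierarchies with connected classes is $n^{\Theta(w)}$. The lower bounds are unconditional and apply a fortiori to $h$-increasing energies.
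\end{abstract}

\section{Introduction}

This note continues the work of J.~Serra and B.~R.~Kiran \cite{SK12} (see also \cite{KS14}). They showed that the one-pass algorithm of L.~Guigues \cite{GUI06}, which finds the minimum cut of a hierarchy, does not need an additive energy. An axiom of order, $h$-increasingness, is enough. They named vector and geographical data as the next goal. Such data often come with one hierarchy per channel or per map, and these hierarchies cross each other. Two questions arise:
\begin{enumerate}
\item without linearity, can one still find the best partition when its classes may be taken from any of several hierarchies?
\item when this is costly, can any method do much better than dynamic programming?
\end{enumerate}

Kiran and Serra \cite{KS15} extended their algorithm to braids, which are families of partitions whose pairwise suprema are cuts of a single hierarchy. G.~Tochon et al.\ \cite{TOC19} build braids from selected cuts of two hierarchies. For additive energies, two arbitrary hierarchies are tractable by total unimodularity \cite{SCH03}. Moreover, a nearly quadratic number of comparisons determines the minimum of an additive objective over any set system \cite{COH25}.

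On the second question, A.~Rosenthal \cite{ROS82} and T.~Korhonen \cite{KOR21} proved lower bounds for restricted kinds of algorithms. D.~Marx \cite{MAR10} ruled out time $n^{o(w/\log w)}$ for constraint satisfaction at treewidth $w$, under the Exponential Time Hypothesis.

We treat both questions for \emph{totally increasing} energies, a strengthening of $h$-increasingness which does not imply additivity (Section 2). Two hierarchies are then optimized in polynomial time (Theorem \ref{two}). Three hierarchies may need exponentially many evaluations (Theorem \ref{expo}). On an image, three periodic hierarchies whose classes, apart from the whole image, have at most five pixels need $2^{\Theta(\sqrt n)}$ evaluations (Theorem \ref{image}).

Theorem \ref{width} answers the second question for networks drawn over an arbitrary connected graph. In the worst case, the exponent of dynamic programming is optimal up to a constant factor if the graph has bounded degree, and up to a factor logarithmic in the treewidth otherwise. The lower bounds count evaluations. They hold for all adaptive and randomized algorithms and use no complexity assumption. They rest on the rigid codes of Section 4, which are applied in Sections 5 and 6.

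\section{Cuts in several hierarchies}

\subsection{Hierarchies and energies (reminder)}

The space $E$ has $n\ge2$ points. A \emph{hierarchy} is identified with its family of classes. This family contains $E$ and the singletons, and any two of its members are nested or disjoint. A \emph{cut} of $H_1,\dots,H_k$ is a partition of $E$ whose classes belong to $H_1\cup\dots\cup H_k$.

A \emph{partial partition} is a partition of a subset of $E$, its support, and $\sqcup$ denotes the concatenation of partial partitions with disjoint supports. An energy $\omega$ on partial partitions is \emph{$h$-increasing} when, for $\pi_1,\pi_2$ of the same support,
\begin{equation}\label{hinc}
\omega(\pi_1)\le\omega(\pi_2)\ \Rightarrow\ \omega(\pi_1\sqcup\pi_0)\le\omega(\pi_2\sqcup\pi_0).
\end{equation}
It is \emph{separable} when it is the sum of its values on the classes. We allow negative values, since adding a constant changes no comparison.

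An algorithm knows the hierarchies and may evaluate $\omega$ anywhere in its domain. The hierarchies \emph{need $Q$ evaluations} for a set of energies if every algorithm that returns a minimum cut with probability at least $1/2$, for each of these energies, makes at least $Q$ evaluations in the worst case. Its other computations are free.

\subsection{Totally increasing energies}

Classes of different hierarchies overlap, so we consider energies defined on all \emph{families} of nonempty subsets of $E$. A family is identified with its $0/1$ indicator vector. Its \emph{coverage} is the function that counts, at each point, the members containing this point.

\begin{definition}
An energy on families is \emph{totally increasing} when, for all $X,Y$ of the same coverage and every $Z$ sharing no member with $X$ or $Y$,
\begin{equation}\label{tinc}
\omega(X)\le\omega(Y)\ \Leftrightarrow\ \omega(X\cup Z)\le\omega(Y\cup Z).
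\end{equation}
\end{definition}

This is de Finetti's axiom of comparative probability \cite{FIN37}, restricted to equal coverages. It implies (\ref{hinc}). It holds for strictly increasing functions of separable energies and for their lexicographic combinations. It also holds for energies whose order is that of no separable energy: take five disjoint pairs of points, and rank $X$ according to the pairs it contains, by the non-additive order of Kraft, Pratt and Seidenberg \cite{KPS59}.

A \emph{move} is a difference $X-Y$ of two families of the same coverage. Equivalently, it is a vector with entries $0,\pm1$ and coverage zero. It is \emph{gainful} if $\omega(X)<\omega(Y)$. By (\ref{tinc}), this depends on the difference only.

\begin{lemma}\label{sum}
Let $\omega$ be totally increasing, and let $y$, $z$ and $y+z$ be moves. If $y$ and $z$ are both gainful, so is $y+z$. If neither is, then $y+z$ is not.
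\end{lemma}

\begin{proof}
Let $Y$ consist of the sets $S$ with $y(S)=-1$ or $z(S)=1$. As $y+z$ has no entry $\pm2$, both $Y+y$ and $Y-z$ are families. They have the coverage of $Y$, and it suffices to compare $\omega(Y+y)$, $\omega(Y)$ and $\omega(Y-z)$.
\end{proof}

\subsection{Dynamic programming}

The usual dynamic programming on a tree decomposition uses nothing but (\ref{hinc}). It will be our benchmark.

\begin{proposition}\label{dp}
Let $E$ be the vertex set of a graph of treewidth $w$. Suppose that all classes are connected and that each point lies in at most $p$ classes. For every $h$-increasing energy, a minimum cut can be found with $np^{2w+2}$ evaluations.
\end{proposition}

\begin{proof}
Root a tree decomposition of width $w$. For a node $\tau$, let $U_\tau$ be the set of points whose highest bag is at $\tau$ or below. Form $U_\tau$ by merging, one at a time, the sets of the children of $\tau$ and the points whose highest bag is at $\tau$. This defines a binary hierarchy on $E$. Each of its classes $U$ has a \emph{guard} of at most $w+1$ points which meets every edge leaving $U$: the bag of $\tau$, or $U$ itself for a singleton.

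Mark one point in each class of the given hierarchies. For a cut $\pi$, let $\pi[U]$ consist of its classes whose mark is in $U$. A class that straddles $U$ meets the guard. Hence the support of $\pi[U]$ is determined by the classes of $\pi$ at the guard, and takes at most $p^{w+1}$ values.

For each $U$ and each such support, we store a partial partition of this support whose energy is at most that of every $\pi[U]$ with the same support. If $U$ is a singleton, $\pi[U]$ has at most one class and there is no choice. If $U$ has sons $U_1,U_2$, we evaluate all concatenations of their stored partial partitions and keep the best one for each support. As $\pi[U]=\pi[U_1]\sqcup\pi[U_2]$, two applications of (\ref{hinc}) show that this is correct. At $U=E$ we obtain a minimum cut.
\end{proof}

\section{Optimum partitioning of two hierarchies}

\begin{theorem}\label{two}
For any two hierarchies on $n$ points and any totally increasing energy, a minimum cut can be found in polynomial time with $O(n^3)$ comparisons between energies of families of their classes.
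\end{theorem}

We reduce the problem to one on closed sets \cite{PIC76}. The forests used below are those of Lerchs and Grossmann \cite{LG65}, and the labels are those of Hochbaum's pseudoflow algorithm \cite{HOC08}. These methods are normally justified by adding weights and flows. Here there are none, and we show that Lemma \ref{sum} replaces them.

\subsection{Cuts as closed sets}

Put $\mathcal S_1=H_1$, and let $\mathcal S_2$ consist of the singletons and of the classes of $H_2$ that are not in $H_1$. Let $f_i(S)$ be the father of $S$ in $\mathcal S_i$. When there is none, put $f_1(S)=\alpha$ or $f_2(S)=\beta$, two new symbols. Let $W$ be the set of classes other than singletons. On $W\cup\{\alpha,\beta\}$, represent each class $S$ by one arc:
\[
f_1(S)\to S\ \ (S\in W\cap\mathcal S_1),\qquad
f_1(S)\to f_2(S)\ \ (|S|=1),\qquad
S\to f_2(S)\ \ (S\in W\cap\mathcal S_2).
\]
There are $O(n)$ vertices and arcs. The arcs of the classes containing a point $x$ form a directed path $P_x$ from $\alpha$ to $\beta$. A cut is a set of arcs that meets each $P_x$ once.

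Call $D\subseteq W$ \emph{closed} if no arc goes from $D$ to $W\setminus D$. The arcs entering $D\cup\{\beta\}$ then form a cut $\pi(D)$. Conversely, given a cut $\pi$, let $D$ be the set of vertices of $W$ that come after the arc of $\pi$ on a path $P_x$. The choice of the path does not matter: the paths through a vertex of $\mathcal S_1$ coincide before it, and those through a vertex of $\mathcal S_2$ coincide after it. Hence $D$ is closed and $\pi=\pi(D)$.

For any $X\subseteq W$, let $g(X)$ be the vector equal to $1$ on the arcs entering $X$, to $-1$ on those leaving it, and to $0$ elsewhere. Each $P_x$ enters $X$ as often as it leaves it, so $g(X)$ is a move. The map $g$ is additive on disjoint sets, and $\pi(D)=\pi(\varnothing)+g(D)$. Call a nonempty set $X$ \emph{positive} if $g(X)$ is gainful, and \emph{negative} otherwise. By Lemma \ref{sum},
\begin{equation}\label{star}
\text{a disjoint union of sets of the same sign has that sign.}
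\end{equation}

\subsection{Normal forests}

Consider a rooted forest spanning $W$, whose edges are arcs. Let $F_v$ be the vertex set of the subtree at $v$. The forest is \emph{normal} if, for every vertex $v$ other than a root, $F_v$ is positive when the arc goes from $v$ to its parent, and negative when it goes the other way.

\begin{lemma}\label{cert}
Let $D$ be the union of the positive trees of a normal forest. If $D$ is closed, then $\pi(D)$ is a minimum cut.
\end{lemma}

\begin{proof}
Let $D'$ be closed. Let $C$ be a connected component of $D'$ inside a negative tree, and $v$ its highest vertex. Either $v$ is the root, or its parent is outside $D'$ and the arc points to $v$. In both cases $F_v$ is negative. Now $F_v$ is the disjoint union of $C$ and of sets $F_u$, where $u\notin D'$ has its parent in $D'$. The arc at such a $u$ points to the parent, so $F_u$ is positive. By (\ref{star}), $C$ is negative. Hence $D'\setminus D$ is negative or empty.

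The same argument with the signs exchanged applies to the components of the complement of $D'$ in the positive trees. So $D\setminus D'$ is positive or empty, and
\[
\omega(\pi(D))\le\omega(\pi(D\cap D'))\le\omega(\pi(D')).\qedhere
\]
\end{proof}

Let $a\to b$ be an arc from a positive tree to a negative tree of a normal forest. To \emph{merge} along it, add this arc and root the resulting tree at the root of the negative tree. Let $v_0,\dots,v_k$ be the path from the old positive root to that root, with $v_p=a$. Then, for $i=0,\dots,k-1$ in turn, delete the edge $v_iv_{i+1}$ if the current subtree at $v_i$ has the wrong sign. A deletion affects only the subtrees above it, so the new forest is normal. Call edge $i$ \emph{forward} if its arc is $v_i\to v_{i+1}$, and \emph{backward} otherwise.

\begin{lemma}\label{merge}
A merge deletes only backward edges. Hence all the trees it detaches are positive.
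\end{lemma}

\begin{proof}
Let $B[i,j]$ consist of $v_i,\dots,v_j$ and of the branches attached to them off the path. The set $B[0,p]$ is positive. Since the old forest was normal:
\begin{itemize}
\item for $i<p$, $B[i+1,p]$ is positive exactly when edge $i$ is backward;
\item for $i>p$, $B[p+1,i]$ is positive exactly when edge $i$ is forward.
\end{itemize}
Let edge $i$ be forward, and let $j<i$ be the last edge deleted, with $j=-1$ if there is none. By induction a deleted edge $j$ is backward, so $j\ne p$. We must show that the current subtree $B[j+1,i]$ is positive.

If $j<p$, then $B[j+1,p]$ is positive. The subtree is this set when $i=p$. It is this set minus the negative set $B[i+1,p]$ when $i<p$, and this set plus the positive set $B[p+1,i]$ when $i>p$. If $j>p$, the subtree is the positive set $B[p+1,i]$ minus the negative set $B[p+1,j]$. In each case (\ref{star}) shows that it is positive.
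\end{proof}

\subsection{Implementation}

Start with the forest without edges, and give every vertex the label $\lambda(v)=0$. While some positive tree has a root of label at most $|W|$, choose such a tree whose root has the least label $\ell$, and proceed as follows:
\begin{enumerate}
\item if an arc goes from a vertex $a$ of label $\ell$ in this tree to a vertex $b\in W$ of label $\ell-1$, merge along it;
\item otherwise, give the label $\ell+1$ to all vertices of label $\ell$ in this tree.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{two}]
Three properties are maintained:
\begin{itemize}
\item[(a)] $\lambda(u)\le\lambda(v)+1$ for every arc $u\to v$ within $W$;
\item[(b)] the label of a child equals that of its parent or exceeds it by one;
\item[(c)] the root of a negative tree has label $0$.
\end{itemize}
Step 2 preserves (a) because step 1 does not apply. It preserves (b) because the vertices it raises form the top of their tree, and it does not affect (c). In step 1, (b) and the choice of $\ell$ show that $b$ lies in a negative tree. The vertices $v_0,\dots,v_p$ all have label $\ell$. So the labels never increase along $v_0,\dots,v_k$, and (b) survives the change of root. Lemma \ref{merge} gives (c).

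No label exceeds $|W|+1$, so step 2 occurs $O(n^2)$ times. Suppose that the arc $a\to b$ is used for a merge when $\lambda(a)=\ell$. It must be deleted before it is used again. By Lemma \ref{merge} it is then a backward edge, so at that time $\lambda(b)\ge\lambda(a)\ge\ell$. At its next use, $\lambda(a)=\lambda(b)+1>\ell$. Thus each arc is used $O(n)$ times. There are $O(n^2)$ merges, each of which tests $O(n)$ signs.

At the end, by (b) and (c), the labels are at least $|W|+1$ in the positive trees and at most $|W|-1$ in the negative ones. By (a) the union of the positive trees is closed, and Lemma \ref{cert} applies.
\end{proof}

\subsection{A counter-example}

The hypothesis of Theorem \ref{two} cannot be weakened to (\ref{hinc}). Let $I$ be a union of $k$ disjoint couples, and $E=I\times I$. Besides $E$ and the singletons, let $H_1$ contain the rows $\{i\}\times I$, and $H_2$ the pairs $\{(i,j),(j,i)\}$. For each of the $2^k$ sets $x\subset I$ with one element per couple, let $\pi_x$ consist of the rows $i\in x$, of the pairs with $i,j\notin x$, and of singletons.

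Suppose that $\sigma\subseteq\pi_x$ and $\sigma'\subseteq\pi_y$ are distinct and have the same support. Up to exchanging $x$ and $y$, this support contains a row $i\in x\setminus y$. The classes of $\sigma'$ on this row determine $y$. The support also contains $(j,i)$ for each $j\notin y$, and the class of this point in $\sigma$ tells whether $j\in x$. This determines $x$. So each of $\sigma,\sigma'$ is contained in only one $\pi_z$.

Put $\omega_c(\sigma)=0$ if $\sigma$ is contained in $\pi_c$ or in two different $\pi_z$, and $\omega_c(\sigma)=1$ otherwise. The partial partitions of energy zero are closed under removal of classes, and there is at most one per support. This gives (\ref{hinc}). The only minimum cut is $\pi_c$, and an evaluation tests at most one value of $c$. Hence $2^{k-1}-1$ evaluations are needed.

\section{Rigid codes}

For three hierarchies, we shall start from a separable energy with many minimum cuts and break the ties in a hidden way. The difficulty is to keep (\ref{tinc}), since a difference between two cuts reappears in a great many other contexts.

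\subsection{From codes to energies}

A \emph{code} on a graph gives each vertex $v$ a finite set $C_v$ of \emph{states}. Each state of $v$ has a \emph{value} on each edge at $v$. A \emph{codeword} $x$ is a choice of states $x_v$ whose values agree on every edge.

A \emph{trade} $\theta$ assigns a number $\theta(v,a)\in\{0,\pm1\}$ to each state $a$ of each vertex $v$, subject to two kinds of linear equations. At each vertex, the numbers sum to zero. For each edge and each value, the sum over the states with this value is the same at both ends. If $[x]$ denotes the indicator of the pairs $(v,x_v)$, then $[x]-[y]$ is a trade for all codewords $x,y$.

\begin{definition}
A code is \emph{$N$-rigid} if its codewords can be divided into $N$ nonempty colours, and each colour $c$ has a function $\phi_c$ from trades to $\{0,\pm1\}$, such that:
\begin{itemize}
\item[i)] $\phi_c(\theta+\theta')=\phi_c(\theta)+\phi_c(\theta')$ whenever $\theta$, $\theta'$ and $\theta+\theta'$ are trades;
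\item[ii)] $\phi_c([x]-[y])=\mathbf 1_{x\in c}-\mathbf 1_{y\in c}$ for all codewords $x,y$;
\item[iii)] for each trade $\theta$, at most two colours have $\phi_c(\theta)\ne0$.
\end{itemize}
\end{definition}

Hierarchies \emph{display} a code if they have distinct classes $M(v,a)$, one per state, and there is a separable energy $e$ with the following property. Its minimum cuts are cuts $\pi_x$, one per codeword $x$, and $M(v,a)\in\pi_x$ exactly when $a=x_v$.

\begin{proposition}\label{lower}
Hierarchies that display an $N$-rigid code need $(N-2)/4$ evaluations for totally increasing energies. This remains true for such energies that have no ties and are arbitrarily close to $e$.
\end{proposition}

\begin{proof}
For a vector $z$ indexed by the subsets of $E$, let $\theta(z)$ be its restriction to the classes $M(v,a)$. Let $l_1,\dots,l_J$ be the linear forms in the equations of a trade, evaluated at $\theta(z)$. Put two families in the same group when they have the same values of $e,l_1,\dots,l_J$. In each group choose one family, and let $X^\circ$ be the one chosen in the group of $X$.

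If $X,Y$ are in the same group, $\theta(X-Y)$ is a trade. So we may define $\psi_c(X)=\phi_c(\theta(X-X^\circ))$, and by i),
\begin{equation}\label{cocycle}
\psi_c(X)-\psi_c(Y)=\phi_c(\theta(X-Y))\qquad\text{within each group.}
\end{equation}
Let $e'$ be a separable energy that gives distinct powers of $2$ to the subsets of $E$. Put
\[
\omega_0=e+\sum_{j=1}^J\eta^jl_j+\eta^{J+2}e',\qquad
\omega_c=\omega_0-\eta^{J+1}\psi_c .
\]
For all small $\eta>0$, each $\omega_c$ orders the families lexicographically by $(e,l_1,\dots,l_J,-\psi_c,e')$. It has no ties. By (\ref{cocycle}), the comparison of $X$ and $Y$ depends only on $X-Y$, so $\omega_c$ is totally increasing. The cuts $\pi_x$ all lie in one group. By ii), the minimum cut of $\omega_c$ is therefore some $\pi_x$ with $x$ of colour $c$.

Take an algorithm that makes at most $Q$ evaluations, fix its random choices, and run it on $\omega_0$. By iii), it receives the same answers from $\omega_c$ for all but $2Q$ colours. Its output is correct for at most one of the colours that give these answers. So its probability of success, averaged over $c$, is at most $(2Q+1)/N$.
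\end{proof}

\subsection{Generation of rigid codes}

We use linear codes with local constraints, in the manner of Tanner \cite{TAN81}. The main step is that words which are nearly codewords fall into well separated clusters. This phenomenon is known for expanding codes, and is central in \cite{ABN23}. Here it is obtained on any graph, relative to a well-linked set of vertices.

For a vertex set $Y$, let $\partial Y$ be the set of edges leaving $Y$. Given weights $r_\varepsilon$ on the edges, $r(\partial Y)$ is its total weight.

\begin{theorem}\label{code}
Let $G$ have vertex set $V$ and $m$ edges, and let $T\subseteq V$ have $t\ge2$ elements. Let $r$ be a multiple of $256$ with $rt\ge512(|V|+2m+2)$. Suppose that the even integers $r_\varepsilon\ge0$ satisfy
\begin{equation}\label{link}
r(\partial Y)\ge r\min(|T\cap Y|,|T\setminus Y|)\qquad\text{for all }Y\subseteq V,
\end{equation}
and that $2^{r(\partial\{v\})}\le K$ for every $v$. Then, after attaching at most $K^2$ leaves to each vertex, $G$ carries an $N$-rigid code with $N\ge2^{rt/512}$. It has at most $K$ states per vertex and $K$ values per edge.
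\end{theorem}

\begin{proof}
Put $s=r/256$ and $L=|V|+2m+2$, so that $2L\le st$.

\emph{1/ The code.} The values on the edge $\varepsilon$ are the vectors of $\mathbb F_2^{r_\varepsilon}$. Let $A_v$ be the product of these spaces over the edges at $v$. Let $C_v\subseteq A_v$ be the common kernel of
\[
k_v=\tfrac12r(\partial\{v\})-s\,\mathbf 1_{v\in T}
\]
linear forms, all chosen independently and uniformly at random. By (\ref{link}), $k_v\ge0$. The codewords form a vector space of dimension at least $\sum r_\varepsilon-\sum k_v=st$.

For $a\in\prod A_v$, let $Y(a)=\{v:a_v\ne0\}$. An edge meeting $Y(a)$ is \emph{faulty} if its two values differ, \emph{live} if they are equal and nonzero, and \emph{dead} if both are zero. Let $d(a)$ be the weight of the faulty edges, and $b(a)$ that of the faulty or dead ones. A live edge has both ends in $Y(a)$, so
\begin{equation}\label{bd}
r(\partial Y(a))\le b(a).
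\end{equation}
The elements of $\prod C_v$ are called \emph{words}.

\emph{2/ Counting.} The \emph{pattern} of $a$ consists of $Y(a)$ and of the types of the edges meeting it. There are at most $2^{L-2}$ patterns. Fix one, with parameters $Y,d,b$, and let $l$ be the weight of its live edges. At most $2^{l+2d}$ elements have this pattern. Each is a word with probability $2^{-\sum_{v\in Y}k_v}$, and $\sum_{v\in Y}k_v\ge l+b/2-s|T\cap Y|$. The expected number of words with this pattern is thus at most
\[
2^{\,s|T\cap Y|+2d-b/2}.
\]
This is below $2^{-L}$ when $b>3st+4d$. By (\ref{link}) and (\ref{bd}), it is at most $1$ when $d=0$ and $|T\cap Y|\le t/2$. Hence each of the next two properties fails with probability at most $1/4$, and we fix spaces $C_v$ for which both hold:
\begin{itemize}
\item[(A)] every word satisfies $b(a)\le3st+4d(a)$;
\item[(B)] at most $2^L$ codewords have $|T\cap Y(a)|\le t/2$.
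\end{itemize}

\emph{3/ Clusters.} A \emph{near-codeword} is a word with $d(a)\le3st$. If $a,a'$ are two of them, then $d(a-a')\le6st$, and (A) gives $b(a-a')\le27st<rt/6$. By (\ref{link}) and (\ref{bd}),
\begin{equation}\label{gap}
\text{$a$ and $a'$ agree on more than $5t/6$, or on fewer than $t/6$, vertices of $T$.}
\end{equation}
Write $a\sim a'$ in the first case. If $a\sim a'\sim a''$, then $a$ and $a''$ agree on more than $2t/3$ vertices of $T$, so $a\sim a''$ by (\ref{gap}). Thus $\sim$ is an equivalence relation. Its classes are the \emph{clusters}.

Colour each codeword by its cluster. By (B), applied to differences, a cluster contains at most $2^L$ codewords. So there are $N\ge2^{st-L}\ge2^{rt/512}$ colours.

\emph{4/ Trades.} For each $v\in V$ and each pair of distinct states of $v$, attach a leaf to $v$. Its states are $0$ and $1$, and each is its own value on the new edge. A state of $v$ has value $1$ on this edge if it belongs to the pair, and $0$ otherwise. Each codeword extends uniquely to the leaves.

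Let $\theta$ be a trade of the extended code. The sum of any two of its entries at $v\in V$ is an entry at a leaf, so it is not $\pm2$. Hence either $\theta$ vanishes at $v$, or it has one entry $+1$, at a state $a_v$, and one entry $-1$, at a state $a'_v$. In the first case put $a_v=a'_v=0$. This defines two words $a,a'$.

Consider the equations of $\theta$ on an edge of $G$. Either $a$ and $a'$ have the same value as each other at both ends, or each of $a$ and $a'$ has a single value on this edge. In both cases the values of $y=a-a'$ agree, so $y$ is a codeword. On the live edges of $y$ the second case holds, and $a,a'$ vanish outside $Y(y)$. By (A), we get $d(a),d(a')\le b(y)\le3st$. So $a$ and $a'$ are near-codewords, and for a cluster $c$ we may put
\[
\phi_c(\theta)=\mathbf 1_{a\in c}-\mathbf 1_{a'\in c}.
\]

\emph{5/ The three axioms.} Axiom iii) is clear, and $\phi_c(-\theta)=-\phi_c(\theta)$. For i), take three trades with sum zero, and let $a^i,a'^i$, $1\le i\le3$, be their words. At each $v\in V$ the triples $(a^i_v)_i$ and $(a'^i_v)_i$ are equal up to a permutation. One of the six permutations serves for at least $t/6$ vertices of $T$. By (\ref{gap}), it matches each $a^i$ with an $a'^j$ of the same cluster. So the three values of $\phi_c$ sum to zero.

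For ii), let $\theta=[x]-[y]$. Then $(a_v,a'_v)=(x_v,y_v)$ where $x_v\ne y_v$, and $a_v=a'_v$ elsewhere. If $x\sim y$, then $a\sim a'$ and both sides of ii) vanish. Otherwise (\ref{gap}) gives $a\sim x$ and $a'\sim y$.
\end{proof}

\section{Three hierarchies on a network}

A \emph{network over $G$} is a graph obtained from $G$ by subdividing edges and attaching pendant paths, like a sampled map of roads. It has the same treewidth as $G$ if $G$ has an edge. Its vertices are the points of $E$, and we call its edges \emph{links}.

\begin{proposition}\label{net}
Consider a code on a connected graph with at least one edge. Suppose that it has a codeword, at most $K$ states per vertex and at most $K$ values per edge. Replace each edge by a path of $4K(2K+1)$ links. Then three hierarchies with connected classes on this network display the code.
\end{proposition}

\begin{proof}
Number the states at each vertex within $\{1,\dots,K\}$, and the values on each edge within $\{K+1,\dots,2K\}$. Starting from an end $v$ of a path, divide its links into consecutive \emph{columns} $0,\dots,4K+1$ of $2K$ links each. Number the links $1,\dots,2K$ in the even columns and $2K,\dots,1$ in the odd ones. These numbers are the same when one starts from the other end.

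A \emph{segment of layer $j$} is the set of points between a link of column $j-1$ and a link of column $j$. The parity of $j$ is the same from both ends. The segment is \emph{straight} if the two links have the same number. The straight segments of a layer are nested, and different layers of the same parity are disjoint.

We define three kinds of \emph{tiles}:
\begin{itemize}
\item for each state $a$ of $v$, the ball $M(v,a)$ of points at distance less than $a$ from $v$, which ends at the link $a$ of column $0$ on every path at $v$;
\item for each such state and each edge at $v$, the $2K$ segments of its \emph{track}. The track uses the link $a$ in columns $0,\dots,2a-2$, and the link numbered by the value of $a$ in columns $2a-1,\dots,2K$;
\item for each edge and each value, the straight segment with this number in the middle layer $2K+1$.
\end{itemize}
The track of $a$ has one segment that is not straight, and it lies in layer $2a-1$. So each odd layer has at most one such segment, and the even layers have none.

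Put the balls and the tiles of the even layers in $H_1$, the straight tiles of the odd layers in $H_2$, and the remaining tiles in $H_3$. With $E$ and the singletons, these are three hierarchies with connected classes.

In a partition of $E$ into tiles, each vertex $v$ lies in a ball $M(v,x_v)$. Going outwards from $v$, only one tile starts at each link of the track of $x_v$. So the partition contains this track and the middle segment that follows it. The middle segments of an edge overlap, hence the values at its two ends agree, and $x$ is a codeword. Conversely, each codeword gives one such partition. It remains to take for $e$ the number of classes that are not tiles.
\end{proof}

The network can be enlarged to any greater size by a pendant path whose singletons are declared to be tiles.

\begin{theorem}\label{expo}
For all large $n$, there are a graph of bounded degree on $n$ points and three hierarchies on it which need $2^{\Omega(n)}$ evaluations for totally increasing energies. Their classes are connected and, except for $E$, of bounded size.
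\end{theorem}

\begin{proof}
For all large even $t$, some cubic graph on $t$ vertices has $|\partial Y|\ge|Y|/6$ whenever $|Y|\le t/2$ \cite{BOL88}. Apply Theorem \ref{code} with $T=V$, $r=2560$ and $r_\varepsilon=6r$. Then $K$ is a constant and $N\ge2^{5t}$. The network of Proposition \ref{net} has $O(t)$ points, bounded degree and tiles of bounded size. Proposition \ref{lower} concludes the proof.
\end{proof}

Three hierarchies have only $2^{O(n)}$ cuts. In the worst case, exhaustive search is thus optimal up to the constant in the exponent. We now fix the shape of the network.

\begin{theorem}\label{width}
There is an absolute constant $\gamma>0$ with the following property. Let $G$ be a connected graph of treewidth $w\ge1$ and maximum degree $\Delta$, and let $n$ be large enough in terms of $G$.
\begin{enumerate}
\item On every network over $G$ with $n$ points, any three hierarchies with connected classes can be optimized with $n^{2w+4}$ evaluations, for every $h$-increasing energy.
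\item On some network over $G$ with $n$ points, some three hierarchies with connected classes need
\[
n^{\,\gamma w/\min(\Delta,\ \log_2(w+1))}
\]
evaluations, even for totally increasing energies.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is Proposition \ref{dp} with $p\le3n$.

For the second we use two published facts. First, $G$ has a set $T$ of $t=w+1$ vertices such that any two subsets of $T$ of equal size $j$ are joined by $j$ vertex-disjoint paths \cite{REE97,HW17}. Hence (\ref{link}) holds with $r_\varepsilon=r$, and then $r(\partial\{v\})\le\Delta r$.

Second, for such a set $T$, one can send $1/t$ units of flow between all pairs of $T$ simultaneously, with $O(\log t)$ units through each vertex. This is the approximate max-flow min-cut theorem for vertex capacities \cite{FHL08}, used for a similar purpose in \cite{MAR10}. The flow can be taken rational. Let $f_\varepsilon$ be its total on the edge $\varepsilon$. The flow across $\partial Y$ is at least
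\[
|T\cap Y|\,|T\setminus Y|/t\ \ge\ \tfrac12\min(|T\cap Y|,|T\setminus Y|).
\]
So (\ref{link}) also holds with $r_\varepsilon=2rf_\varepsilon$, and then $r(\partial\{v\})=O(r\log t)$.

Take the better of the two choices. There are integers $D=O(\min(\Delta,\log_2t))$ and $r_0$ such that Theorem \ref{code} applies with $K=2^{Dr}$ to every large multiple $r$ of $r_0$. The network of Proposition \ref{net} then has at most $11(m+|V|)K^4$ points. Choose the largest $r$ for which this bound is at most $n$, and enlarge the network to $n$ points. Then $K^4\ge n/C_G$ for a constant $C_G$, and
\[
N\ge2^{rt/512}\ge(n/C_G)^{t/(2048D)}.
\]
Proposition \ref{lower} gives the result.
\end{proof}

\section{Three hierarchies on an image}

Let $E=\{0,\dots,2k\}^2$, with $4$-connectivity. The \emph{cell} $(i,j)$, $1\le i,j\le k$, has its centre at the pixel $(2i-1,2j-1)$, and it is even or odd as $i+j$ is. It has four classes: the centre alone, the horizontal and the vertical bar of three pixels through the centre, and the cross which is their union. Besides $E$ and the singletons, let
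\begin{itemize}
\item $H_1$ contain the horizontal bars and the crosses of the even cells;
\item $H_2$ contain the vertical bars and the crosses of the odd cells;
\item $H_3$ contain the vertical bars of the even cells and the horizontal bars of the odd cells.
\end{itemize}
Classes of different cells of the same parity are disjoint, and so are perpendicular bars of different cells. Hence these are hierarchies.

\begin{theorem}\label{image}
These three hierarchies need $2^{\Omega(\sqrt n)}$ evaluations for totally increasing energies, and $2^{O(\sqrt n)}$ evaluations suffice for every $h$-increasing energy.
\end{theorem}

\begin{proof}
The grid has treewidth $\sqrt n$, and each pixel lies in at most six classes. Proposition \ref{dp} gives the upper bound.

For the lower bound, take the code used in Theorem \ref{expo}. It has $O(t)$ pairs $(v,a)$ and $N\ge2^{5t}$. Let $k$ be the number of these pairs, and use them to index the rows and the columns of cells. Two distinct indices \emph{clash} if they are states of the same vertex, or states of adjacent vertices with different values on their common edge.

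Describe a class of a cell by two bits, which tell whether it contains the horizontal bar and the vertical bar. In the odd cells, complement both bits. The \emph{tiles} are the classes of the cells, with two exceptions: those with bits $(1,1)$ in a cell whose indices clash, and those with unequal bits in a diagonal cell. A singleton is also a tile if its pixel is neither a centre nor between two centres. Let $M(v,a)$ be the cross of the diagonal cell of index $(v,a)$.

Consider a partition of $E$ into tiles. A pixel between two horizontally adjacent centres is covered exactly once if and only if the two cells have the same first bit. The same holds vertically for the second bit. So the first bit depends only on the row and the second only on the column, and the diagonal makes these two sequences equal. Thus the partitions into tiles correspond bijectively to the sets of indices without a clash. An index $(v,a)$ belongs to the set exactly when $M(v,a)$ is a class.

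Such a set has at most one state per vertex, and those with one state at every vertex are the codewords. Let $e$ be $-1$ on each $M(v,a)$, $0$ on the other tiles, and $k+1$ on all other sets. Its minimum cuts are then exactly the partitions that correspond to codewords, and the code is displayed.

In a larger image we use one corner in this way, and declare the singletons outside it to be tiles. So we may take $t=\Omega(\sqrt n)$, and Proposition \ref{lower} applies.
\end{proof}

\section{Conclusion}

For totally increasing energies, the boundary lies between two hierarchies and three. Two are optimized by comparisons alone. With three, even an arbitrarily small departure from separability can raise the number of evaluations from linear to exponential. The hard energies have no ties, so their multiples form climbing energies in the sense of \cite{SK12}, once a constant is added. The axioms of climbing therefore cannot, by themselves, give an efficient method for three arbitrary hierarchies. A particular model may of course have more structure than these energies, which were built for the purpose.

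Two points are not settled here. Theorem \ref{two} evaluates overlapping families, and we do not know whether a polynomial bound holds when (\ref{tinc}) is assumed for partial partitions only. Nor do we know whether the logarithm in Theorem \ref{width} is needed for graphs of unbounded degree.

\end{document}
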